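# A Communication Trichotomy For Distributed Statistical Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data from a regular location family is spread over $m$ machines, a constant number of bits per machine, sent in one shot, attains the centralized error rate even over a very large parameter range. We determine how far this phenomenon extends. For every noncompact algebraic group of affine maps and every noise density with finite Fisher information, we find the communication needed to attain the centralized rate over a range of size $U$.

In the coordinator model with unlimited interaction, exactly three answers occur: $\Theta(m)$, $\Theta(m\log\log U)$ and $\Theta(m\log U)$. One-shot protocols cost $\Theta(m)$ in the first case and $\Theta(m\log U)$ in the other two. With broadcasts the cost is always $\Theta(m)$. A rank computation that does not involve the noise decides the case, and the first case holds exactly when one machine can locate the parameter up to bounded error. Linear regression with $d$ coefficients, unknown noise scale and $n$ samples per machine exhibits all three cases, at $n>d$, $n=d$ and $n<d$.

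## 1 Problem Setup

A machine that forwards its data sends a number of bits logarithmic in the range of the parameter. Braverman et al. [3] avoided this cost for a Gaussian mean. Jin [10] avoided it for other location families on the line, with known scale and one sample per machine. We ask which statistical models allow such a saving, and how much interaction can recover in the others.

We consider *transformation models*. Identify $x\in\mathbb R^p$ with the column $(x,1)$, so that affine maps of $\mathbb R^p$ are matrices of size $p+1$. Let $G$ be a noncompact group of invertible affine maps which is defined by polynomial equations, or is an open subgroup of finite index in such a group. Let $f$ be a known density on $\mathbb R^p$. Machine $i\in\{1,\dots,m\}$ holds

$$X_i=\theta Z_i,\qquad Z_1,\dots,Z_m\ \text{i.i.d. with density } f,$$

where the unknown parameter $\theta$ lies in

$$G_U=\{g\in G:\ \|g\|\le U,\ \|g^{-1}\|\le U\}.$$

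Here $X_i$ is all of the data on machine $i$. For $n$ samples in $\mathbb R^d$, take $p=nd$ and apply the same map to each sample. Location, location-scale, regression and covariance models all have this form. The regime of [3, 10] is $U=\mathrm{poly}(m)$.

Write $P_g$ for the law of $gZ$, $gf$ for its density, and $e$ for the identity. Our only assumption on $f$ is **finite Fisher information**:

- The map $g\mapsto gf\in L^1$ is differentiable at $e$. Its derivative in each direction $v$ of the Lie algebra has the form $\psi_v=S_vf$ with $\mathbb E[S_v(Z)^2]<\infty$.

This follows from differentiability in quadratic mean. We measure error by the total variation distance $\Delta(g,g')=\mathrm{TV}(P_g,P_{g'})$, which satisfies $\Delta(hg,hg')=\Delta(g,g')$. The *risk* of an estimator is $\sup_{\theta\in G_U}\mathbb E[\Delta(\hat\theta,\theta)^2]$, and the centralized rate is $1/m$.

In an **interactive** protocol, at each step the coordinator picks one machine and either sends it a bit or asks it for a bit. The *record* of a machine is the sequence of bits on its link, each tagged with its direction. A reply depends only on the machine's data, its record and random coins, which may be public. In a **one-shot** protocol the coordinator never sends. In a **broadcast** protocol it may also send a bit to all machines in one step. The *cost* is the worst-case number of steps.

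Our goal is the least cost that gives risk $O(1/m)$. Constants may depend on $G$ and $f$, and therefore on $d$ and $n$, but never on $m$ or $U$. We do not consider running time.

## 2 Existing Literature

Duchi et al. [7], Garg et al. [8], Braverman et al. [3] and Cai and Wei [6] study the communication cost of estimating a Gaussian mean. Jin [10] treats other location families, under hypotheses which are incomparable with ours. Miao [13] and Lau and Scarlett [12] give order-optimal one-shot, one-bit mean estimators under a known moment bound. In these works the scale of the noise, or a bound on it, is known.

The closest earlier result is due to Cai and Wei [5]. For a univariate Gaussian with unknown variance, they show that one-shot protocols pay a cost for adapting to the scale which sequential and blackboard protocols reduce. For that model, the separation between our one-shot and broadcast columns is theirs. Kumar and Vatedka [11] compare the asymptotic constants of one-bit protocols for location-scale families.

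The coordinator model is known to be more expensive than the blackboard for worst-case inputs [16, 18]. In particular, Ghadiri et al. [9] prove lower bounds for least squares that grow with the bit length of the input. Their inputs are adversarial, so the bounds do not cover i.i.d. data from a fixed model. To our knowledge, the classification below and its interactive lower bounds are new.

Several of our tools are borrowed.

- Our decoder is a tournament of robust tests in the manner of Birgé [2].
- Random signs on grid cells appear in [12].
- The splitting of Fisher information across machines follows Barnes, Han and Özgür [1].
- Our prior is the almost invariant prior of the Hunt–Stein theorem.
- Lemmas 6.2 and 6.3 are inspired by the Mautner phenomenon [14], in which invariance under one subgroup forces invariance under a larger one.

## 3 Fractional-Part Protocols And The Three Types Of Model

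In [3, 10], most machines send random bits whose biases are fractional parts of shifts of their data. Such an encoder looks the same from every location, so it needs no advance knowledge of $\theta$. Whether a general model has an encoder like this turns out to depend on the stabilizers of data points.

We use the following consequence of the Levi and Iwasawa decompositions [15]. One can write $G=TK_0$, where $K_0$ is a compact subgroup and $T=AN$ is a closed connected semialgebraic subgroup. In a suitable basis of $\mathbb R^{p+1}$, $A$ is a connected group of positive diagonal matrices, and $N$ is a connected group of upper unitriangular matrices normalized by $A$. Their Lie algebras satisfy $\mathfrak t=\mathfrak a\oplus\mathfrak n$, and $\exp$ maps $\mathfrak a$ and $\mathfrak n$ bijectively onto $A$ and $N$.

**Definition 3.1.** A group $H\in\{T,N,\{e\}\}$ with Lie algebra $\mathfrak h$ is *free* if, for some $x\in\mathbb R^p$, the linear map $Y\mapsto Yx$ is injective on $\mathfrak h$. The model has

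- **Type I** if $T$ is free;
- **Type II** if $N$ is free and $T$ is not;
- **Type III** if $N$ is not free.

If $H$ is free, injectivity holds on an $H$-invariant set whose complement is a proper algebraic set, and hence null. If $H$ is not free, solving the linear system over the field of rational functions gives a polynomial map

$$Y:\mathbb R^p\to\mathfrak h,\qquad Y\not\equiv0,\qquad Y(x)\,x=0\ \text{ for all }x. \tag{1}$$

**Theorem 3.1.** *Define $\ell(U)$ by the following table.*

| | One-shot | Interactive | Broadcast |
|---|---|---|---|
| Type I | $1$ | $1$ | $1$ |
| Type II | $\log U$ | $\log\log U$ | $1$ |
| Type III | $\log U$ | $\log U$ | $1$ |

1. *There is $C_0$ such that, for all $U\ge C_0$ and $m\ge C_0\log^2U$, a deterministic protocol of cost at most $C_0m\,\ell(U)$ has risk at most $C_0/m$. In Type I, each machine sends a single bit.*
2. *For every $C$ there is $c>0$ such that, for all $U,m\ge 1/c$, every randomized protocol with risk at most $C/m$ costs at least $cm\,\ell(U)$.*

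Type I also has a purely statistical description, which we prove in Appendix A.

**Proposition 3.1.** *The model has Type I if and only if some estimator $\tau$ and compact set $D\subset G$ satisfy $\inf_{\theta\in G}\Pr_\theta[\theta^{-1}\tau(X_1)\in D]>0$.*

Thus, if one machine can locate the parameter coarsely, one bit per machine suffices. If it cannot, no one-shot protocol at the centralized rate beats forwarding the rounded data by more than a constant factor.

## 4 General Estimation Protocol

An *encoder* is a Borel map $\kappa$ from $\mathbb R^p$ to a finite set. We write $\kappa P$ for the law of $\kappa(X)$ when $X\sim P$.

**Definition 4.1.** A random encoder $\kappa$ *$c$-separates* $\Theta\subset G$ if

$$\mathbb E\,\mathrm{TV}(\kappa P_g,\kappa P_{g'})\ge c\,\Delta(g,g')\qquad\text{for all }g,g'\in\Theta.$$

We use two encoders, each with a small constant $\eta>0$.

**The grid encoder** uses the grid cubes of side $\eta/U$ that meet the centered ball of radius $U/\eta$. It reports the cube containing $x$, or an overflow symbol. This takes $O(\log U)$ bits.

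**The sign encoder** is defined for a free group $H$. Let $\mathcal X$ be the set where $Y\mapsto Yx$ is injective. The stabilizer in $H$ of a point of $\mathcal X$ is discrete and semialgebraic, hence finite. It is therefore trivial, since $T$ has no torsion.

The orbits in $\mathcal X$ have a semialgebraic set of representatives $\Sigma$ [17, Chapter 6]. Let $\tau(x)$ be the unique $h\in H$ with $h^{-1}x\in\Sigma$. Then $\tau$ is Borel, and

$$\tau(hx)=h\,\tau(x)\qquad(h\in H,\ x\in\mathcal X).$$

Fix a compact symmetric neighborhood $V$ of $e$ in $H$. Take a maximal set $\Lambda\subset H$ whose translates $\lambda V$ are disjoint. Then $\Lambda$ is countable and $H=\Lambda V^2$. Let $\lambda(x)$ be the first $\lambda\in\Lambda$ with $\tau(x)\in\lambda V^2$.

Label $x$ by $\lambda(x)$ together with the grid cube of side $\eta$ containing $\lambda(x)^{-1}x$. A *cell* is the set of points with a given label. The encoder gives each cell an independent uniform sign, and reports the sign of the cell containing $x$. It is constant off $\mathcal X$.

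Both encoders are used through the following subroutine.

> **Data:** A set $\Theta$, a random encoder $\kappa$ that $c$-separates it, and $k$ machines.
>
> 1. In advance, fix a maximal $k^{-1/2}$-separated set $\mathcal M\subset\Theta$ for $\Delta$. Fix realizations $\kappa_1,\dots,\kappa_k$ of $\kappa$ such that
> $$\frac1k\sum_i\mathrm{TV}(\kappa_iP_g,\kappa_iP_{g'})\ge\frac c2\,\Delta(g,g')\qquad\text{for all }g,g'\in\mathcal M. \tag{2}$$
> 2. Machine $i$ sends $\kappa_i(X_i)$.
> 3. For each pair $\{g,g'\}\subset\mathcal M$, taken in a fixed order, let $F$ be the fraction of messages that are more likely under $g$ than under $g'$. The member of the pair under which the mean of $F$ is closer to the observed value *beats* the other. Ties are broken arbitrarily.
> 4. The *radius* of $g\in\mathcal M$ is its largest distance to a point that beats it, or $0$ if there is none. Return a point of smallest radius.
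>
> **Algorithm: Estimate$(\Theta,\kappa,k)$**

The one-shot protocol runs Estimate on $G_U$ with all $m$ machines. It uses the sign encoder of $T$ in Type I, and the grid encoder otherwise. This also covers the interactive entries of Types I and III. The remaining entries use two phases.

> **Phase 1.** Run Estimate on $G_U$ with the grid encoder and $k=\lceil C\log(Um)\rceil$ machines, for a large constant $C$. Call the result $\tilde\theta$.
>
> **Feedback.**
> - *Broadcast:* set $s=\tilde\theta$ and $H=\{e\}$, and broadcast $s$.
> - *Interactive, Type II:* write $\tilde\theta\in aNK_0$ with $a\in A$. Obtain $s\in A$ by rounding $\log a$ to a fixed lattice in $\mathfrak a$. Set $H=N$, and send $s$ to each remaining machine.
>
> **Phase 2.** The remaining machines replace $X_i$ by $s^{-1}X_i$. Run Estimate on $HD\cap G_{U^3}$ with the sign encoder of $H$, where $D$ is the compact set given in the proof of Theorem 5.1. Return $s$ times the result.
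>
> **Algorithm: Two-Phase Protocol**

## 5 Protocol Analysis

We first show that both encoders separate, with constants independent of $U$. We then derive the error bound.

### 5.1 Separation Of The Encoders

**Lemma 5.1.** There is $r_0>0$ with the following properties.

1. The set $D_0=\{g:\Delta(g,e)\le r_0\}$ is compact.
2. For $\epsilon\le r\le r_0$, an $\epsilon$-separated subset of a $\Delta$-ball of radius $r$ has $O((r/\epsilon)^{\dim G})$ points. An $\epsilon$-separated subset of $G_U$ has at most $(U/\epsilon)^{O(1)}$ points.
3. Every sequence with $\Delta(g_j,e)>0$ has a subsequence along which either $(g_jf-f)/\Delta(g_j,e)$ converges in $L^1$, or $P_{g_j}(J)\to0$ for an open ball $J$ with $P_e(J)>0$.

*Proof.* Suppose that $g_j$ leaves every compact set. Along a subsequence, one of two things happens.

- We have $\|g_j\|\to\infty$, and $g_j/\|g_j\|$ tends to a nonzero matrix. Then $g_jZ\to\infty$ almost surely.
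- The maps $g_j$ tend to a singular affine map. Then $g_jZ$ converges to a point of a fixed hyperplane.

Either way there is a ball $J$ as in (3). Hence $\Delta(g,e)$ is bounded below outside a compact set. This proves (1), and shows that $K=\{g:gf=f\}$ is a compact subgroup.

The derivative of $g\mapsto gf$ along $ge^{tv}$ is $g\psi_v$, which is continuous in $g$. In particular, $\psi_v=0$ exactly when $v$ is in the Lie algebra of $K$. Let $\mathfrak m$ be a complement to that algebra. The map $w\mapsto e^wf$ is $C^1$ on $\mathfrak m$ with injective derivative at $0$, so it is bi-Lipschitz on a small ball. For small $r_0$, every element of $D_0$ lies in $e^wK$ for some $w$ in this ball. This gives the first bound in (2).

If $g,g'\in G_U$ and $\|g-g'\|\le\delta/U$, then $\|g^{-1}g'-e\|\le\delta$. So $U^{O(1)}$ balls of radius $r_0$ cover $G_U$, which gives the second bound.

It remains to prove (3) when $g_j\to g\in G$. The case $g\notin K$ is immediate. Otherwise $g_jf=e^{w_j}f$ with $w_j\to0$ in $\mathfrak m$. Along a subsequence $w_j/\|w_j\|\to w$, and the normalized differences converge to $2\psi_w/\|\psi_w\|_1$. □

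**Lemma 5.2.** There is $\delta>0$ with the following property. Let $\mathcal C$ be a countable family of disjoint Borel sets of diameter at most $\delta$. Suppose that it covers the centered ball of radius $1/\delta$, except for a set of volume at most $\delta$. Then

$$\sum_{Q\in\mathcal C}|P_g(Q)-P_e(Q)|\ge\delta\,\Delta(g,e)\qquad\text{for all }g\in G.$$

*Proof.* Otherwise take counterexamples $\mathcal C_j,g_j$ with $\delta_j\to0$, and apply Lemma 5.1(3).

In the first case, let $\psi$ be the limit. Then $\sum_{Q\in\mathcal C_j}|\int_Q\psi|\to\|\psi\|_1=2$. Indeed, such convergence holds for continuous compactly supported functions, and the sum is $1$-Lipschitz in $L^1$. But the counterexamples force this sum to tend to $0$.

In the second case, the sets of $\mathcal C_j$ contained in $J$ have total $P_e$-mass tending to $P_e(J)>0$, and total $P_{g_j}$-mass tending to $0$. This is again a contradiction. □

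**Lemma 5.3.** Let $H$ be free and let $D\subset G$ be compact. There are $\eta,c>0$, independent of $U$, such that the grid encoder $c$-separates $G_U$ and the sign encoder $c$-separates $HD$.

*Proof.* For the grid encoder, let $g,g'\in G_U$. For small $\eta$, the preimages of the cubes under $g$ satisfy the hypotheses of Lemma 5.2. Apply that lemma to $g^{-1}g'$.

For the sign encoder, choose a bounded Borel set $F\subset\mathcal X$ on which $\tau$ has relatively compact range. Choose it so large that, for every $g_0\in D$, the set $g_0^{-1}F$ covers the ball of radius $1/\delta$ up to volume $\delta$. Let $E$ be the closure of $\tau(F)V^2$.

Let $g=hg_0$ with $h\in H$ and $g_0\in D$, and consider the cells that meet $hF$. By equivariance of $\tau$, their labels satisfy $\lambda\in hE$. The disjoint sets $\lambda V$ then lie in $hEV$, so comparing left Haar measures shows that only $O(1)$ values of $\lambda$ occur. For each value, the cube must meet the bounded set $E^{-1}F$. The number of these cells is therefore bounded independently of $g$.

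Each such cell $Q$ lies in the image of a cube under $\lambda$. Since $g^{-1}\lambda\in D^{-1}E$, the set $g^{-1}Q$ has diameter $O(\eta)$. So for small $\eta$, Lemma 5.2 shows that for every $g'$ one of these cells satisfies

$$|P_g(Q)-P_{g'}(Q)|\ge2c\,\Delta(g,g').$$

Let $\varepsilon_Q$ be the random signs. Conditioning on one sign and using Jensen's inequality,

$$\mathbb E\,\mathrm{TV}(\kappa P_g,\kappa P_{g'})=\frac12\,\mathbb E\Big|\sum_Q\varepsilon_Q\big(P_g(Q)-P_{g'}(Q)\big)\Big|\ge c\,\Delta(g,g').\qquad\square$$

### 5.2 Expected Squared Error Derivation

**Lemma 5.4.** Suppose that $\kappa$ $c$-separates $\Theta\subset G_U$, and that $k\ge C\log U$ for a sufficiently large constant $C$. Then encoders satisfying (2) exist. Moreover, for a constant $c'>0$, all $\theta\in\Theta$ and all $r>0$, the output of Estimate satisfies

$$\Pr[\Delta(\hat\theta,\theta)>r]=O(e^{-c'kr^2}).$$

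*Proof.* Let $\epsilon=k^{-1/2}$, so that $|\mathcal M|\le(Uk)^{O(1)}$. Draw the $\kappa_i$ independently. For each pair, the ratios $\mathrm{TV}(\kappa_iP_g,\kappa_iP_{g'})/\Delta(g,g')$ lie in $[0,1]$ and have mean at least $c$. Hoeffding's inequality and a union bound give (2) with positive probability.

Choose $g_0\in\mathcal M$ within $\epsilon$ of $\theta$. Consider $g\in\mathcal M$ with $\Delta(g,g_0)\ge8\epsilon/c$. By (2), the means of $F$ under $g$ and $g_0$ differ by at least $c\Delta(g,g_0)/2$. Its means under $\theta$ and $g_0$ differ by at most $\epsilon$. Hoeffding's inequality gives

$$\Pr[g\text{ beats }g_0]\le2\exp\big(-kc^2\Delta(g,g_0)^2/32\big).$$

Let $8\epsilon/c\le r\le1$, and suppose that $\Delta(\hat\theta,g_0)\ge r$. One of these two points beats the other, and $\hat\theta$ has the smallest radius. So $g_0$ has radius at least $r$.

We sum the last bound over points at distance at least $r$ from $g_0$. By Lemma 5.1(2), applied to dyadic shells, the points within $r_0$ contribute $O(e^{-c'kr^2})$. The others contribute at most $(Uk)^{O(1)}e^{-kc^2r_0^2/32}=O(e^{-c'k})$. The claim follows, since it is trivial for $r=O(\epsilon)$ and for $r\ge1$. □

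**Theorem 5.1.** *Part 1 of Theorem 3.1 holds.*

*Proof.* Since $G=TK_0$, the one-shot claims follow from Lemmas 5.3 and 5.4 by integrating the tail bound.

In the two-phase protocol, $m\ge C_0\log^2U$ ensures that $k\le m/2$ and that Phase 1 costs $O(\log(Um)\log U)=O(m)$. By Lemma 5.4, $\tilde\theta^{-1}\theta\in D_0$ except with probability $O(1/m)$. The exceptional event adds $O(1/m)$ to the risk, because $\Delta\le1$.

In the broadcast case, take $D=D_0$. Naming $\tilde\theta\in\mathcal M$ takes $O(\log(Um))$ bits.

In the interactive case, $s^{-1}a$ lies in a fixed compact set $A_0\subset A$. Take $D=A_0K_0D_0$. Since $A$ normalizes $N$, we have $s^{-1}\theta\in ND$. The eigenvalues of $a$ are those of an element of $\tilde\theta K_0$, so they lie between $\Omega(1/U)$ and $O(U)$. Hence $s$ has $O((\log U)^{\dim A})$ possible values, and naming it takes $O(\log\log U)$ bits per machine.

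In both cases $s^{-1}\theta\in HD\cap G_{U^3}$ outside the exceptional event. Phase 2 uses fresh data, so Lemmas 5.3 and 5.4 bound its expected squared error by $O(1/m)$. □

## 6 Lower Bound Analysis

We construct a prior that is almost invariant under $T$. We then find a direction $v$ in which short messages carry almost no information under this prior. Finally, we pass from single messages to whole protocols.

### 6.1 An Almost Invariant Prior

**Lemma 6.1.** There is $c>0$ such that the following holds for large $U$, with $R=U^c$. There is a random $\gamma\in T\cap G_{\sqrt U}$ such that, for all $\beta\in\mathfrak a$ and all $w\in\mathfrak n$ with $\|w\|\le R$,

$$\mathrm{TV}(\gamma e^we^\beta,\gamma)=O\Big(\frac1R+\frac{\|\beta\|}{\log R}\Big).$$

*Proof.* Let $\mathfrak n_j$ consist of the elements of $\mathfrak n$ whose first $j-1$ superdiagonals vanish. Then $[\mathfrak n_i,\mathfrak n_j]\subset\mathfrak n_{i+j}$ and $\mathfrak n_{p+1}=0$. Write $\mathfrak n_j=\mathfrak v_j\oplus\mathfrak n_{j+1}$.

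Set $R_0=R^3$ and $R_j=R_{j-1}^{p+1}$. Let $y=\sum_jy_j$, where the $y_j$ are independent and uniform in the balls of radius $R_j$ in $\mathfrak v_j$. Independently, let $\alpha$ be uniform among the elements of $\mathfrak a$ with entries in $[-\log R,\log R]$. Put $\gamma=e^ye^\alpha$. Then $\|\gamma^{\pm1}\|\le R^{O(1)}\le\sqrt U$ for small $c$.

We have $\gamma e^we^\beta=e^ye^{w'}e^{\alpha+\beta}$, where $w'=e^\alpha we^{-\alpha}$ has norm $O(R_0)$. By the Baker–Campbell–Hausdorff formula, the $\mathfrak v_j$-component of $\log(e^ye^{w'})-y$ is a polynomial of degree at most $p$ in $w',y_1,\dots,y_{j-1}$. Its size is therefore $O(R_{j-1}^p)=O(R_j/R)$.

So, for fixed $\alpha$, the map $y\mapsto\log(e^ye^{w'})$ is a volume-preserving bijection. It sends the support of $y$ into the dilation of that support by $1+O(1/R)$, and hence changes the law of $y$ by $O(1/R)$. Shifting $\alpha$ by $\beta$ changes its law by $O(\|\beta\|/\log R)$. □

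### 6.2 Type II Models

For an encoder $\kappa$ and a finite signed measure $\nu$ on $\mathbb R^p$, define

$$\|\nu\|_\kappa=\mathbb E_\gamma\sum_y\big|\nu\{z:\kappa(\gamma z)=y\}\big|.$$

This seminorm is at most the total mass of $|\nu|$.

**Lemma 6.2.** In a Type II model there is a nonzero $v\in\mathfrak n$ with the following property. Along any sequence of $b$-bit encoders with $U\to\infty$ and $b/\log U\to0$, we have $\|\psi_v\|_\kappa\to0$.

*Proof.* Take $Y$ from (1) with $H=T$, and let $\alpha(x)\in\mathfrak a$ be the diagonal part of $Y(x)$. Split $\mathfrak n$ into weight spaces $\mathfrak n_\lambda$ for $\mathfrak a$. Let $\mathfrak s$ be the Lie algebra generated by those $\mathfrak n_\lambda$ for which the polynomial $\lambda(\alpha(x))$ is not identically zero.

**Claim.** We have $\mathfrak s\ne0$. For almost every $x$, the algebra $\mathfrak s$ is generated by eigenvectors of $\mathrm{ad}\,Y(x)$ with nonzero real eigenvalues.

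*Proof.* For almost every $x$, none of those polynomials vanishes, $Y(x)\neq0$, no nonzero element of $\mathfrak n$ annihilates $x$, and all coordinates of $x$ in the triangular basis are nonzero. Fix such an $x$, and write $Y,\alpha$ for $Y(x),\alpha(x)$.

The generators of $\mathfrak s$ span the nonzero eigenspaces of $\mathrm{ad}\,\alpha$. The centralizer of $\alpha$ preserves these eigenspaces. So $\mathfrak s$ is an ideal of $\mathfrak t$.

Suppose that $Y=\alpha+Y_0+[\alpha,W]$, where $Y_0\in\mathfrak n$ commutes with $\alpha$ and $W\in\mathfrak n_j$. This holds for $j=1$. Conjugation by $e^W$ gives $\alpha+Y_0$ modulo $\mathfrak n_{j+1}$, which has the same form with $j+1$ in place of $j$. By induction,

$$Y=u(\alpha+Y_0)u^{-1},\qquad u\in N,\quad Y_0\in\mathfrak n,\quad[\alpha,Y_0]=0.$$

Thus $uY_0u^{-1}\in\mathfrak n$ is the nilpotent part of $Y$. It is a polynomial in $Y$ with no constant term, so it annihilates $x$ and must be zero. Hence $Y=u\alpha u^{-1}$. Since $u\mathfrak su^{-1}=\mathfrak s$, the second assertion follows.

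If $\mathfrak s=0$, then $\alpha$ is central and $Y=\alpha$. But a nonzero diagonal matrix cannot annihilate a vector whose coordinates are all nonzero. □

Fix a sequence of encoders as in the lemma, and call $\nu$ *hidden* if $\|\nu\|_\kappa\to0$ along it. Hidden measures form a linear space that is closed in total variation. By Lemma 6.1 this space is $T$-invariant. By dominated convergence, it is closed under integration of bounded families against finite measures.

For a probability measure $\nu$, let $\mathcal E(\nu)\in[0,b]$ be the conditional entropy of $\kappa(\gamma X)$ given $\gamma$, where $X\sim\nu$ is independent of $\gamma$. For each fixed $h\in T$, Lemma 6.1 gives

$$|\mathcal E(h\nu)-\mathcal E(\nu)|=O(b/\log U)\to0. \tag{3}$$

Fix $x$ as in the claim, and an eigenvector $W\in\mathfrak s$ with $[Y,W]=\lambda W$ and $\lambda\ne0$. For an interval $I$, let $\nu_I$ be the law of $e^{tW}x$ with $t$ uniform on $I$. Since $e^{sY}$ fixes $x$,

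$$e^{sY}e^{tW}x=\exp(te^{\lambda s}W)\,x.$$

So $e^{sY}$ rescales the interval $I$, while $e^{sW}$ translates it. Any two of the measures $\nu_I$ are therefore related by an element of $T$.

Let $I_0,I_1$ be the halves of $I$. By (3),

$$\mathcal E(\nu_I)-\tfrac12\mathcal E(\nu_{I_0})-\tfrac12\mathcal E(\nu_{I_1})\to0.$$

The left side is an averaged Jensen–Shannon divergence. By Pinsker's inequality it is at least $\frac18\|\nu_{I_0}-\nu_{I_1}\|_\kappa^2$. So $\nu_{I_0}-\nu_{I_1}$ is hidden. Adding such differences, $\nu_{[t,t+t/j]}-\nu_{[0,t/j]}$ is hidden for every $t>0$ and integer $j\ge1$.

Let $\rho$ be an absolutely continuous probability measure on the group $\exp\mathfrak s$, and write $\rho*\nu=\int h\nu\,d\rho(h)$. Apply $\rho*$ to the last difference and let $j\to\infty$. Right translation of $\rho$ is continuous in total variation. So for $h=e^{tW}$,

$$\rho*\delta_{hx}-\rho*\delta_x\ \text{ is hidden for every such }\rho. \tag{4}$$

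The elements $h\in\exp\mathfrak s$ that satisfy (4) form a subgroup, because right translates of $\rho$ are again absolutely continuous. By the claim, this subgroup is all of $\exp\mathfrak s$.

The group $\exp\mathfrak s$ does not depend on $x$, so we may integrate (4) against $f(x)\,dx$. Letting $\rho$ then concentrate at $e$ shows that $hf-f$ is hidden for every $h\in\exp\mathfrak s$. Hence $\psi_v=\lim_{t\to0}(e^{tv}f-f)/t$ is hidden for every $v\in\mathfrak s$. □

### 6.3 Type III Models

Here the information decays as a power of $U$. This stronger decay is what keeps the cost at $\log U$ under interaction.

We use the following consequence of the multivariate Remez inequality [4]. If $P$ is a nonzero polynomial of degree at most $k$, with $k\ge1$, on a fixed ball $J$, then

$$\mathrm{vol}\{x\in J:|P(x)|\le\eta\}=O\big((\eta/\sup\nolimits_J|P|)^{1/k}\big). \tag{5}$$

**Lemma 6.3.** In a Type III model there are a nonzero $v\in\mathfrak n$ and $c>0$ with the following property. For every $\epsilon>0$ there is $\tilde\psi$ with $\|\tilde\psi-\psi_v\|_1\le\epsilon$ such that, uniformly over Borel $q:\mathbb R^p\to[0,1]$,

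$$\mathbb E_\gamma\Big|\int q(\gamma z)\tilde\psi(z)\,dz\Big|=O_\epsilon(U^{-c}).$$

*Proof.* **The direction.** Let $\mathfrak b$ be a maximal abelian ideal of $\mathfrak n$. It equals its own centralizer. Otherwise the centralizer would give a nonzero ideal of the nilpotent algebra $\mathfrak n/\mathfrak b$. That ideal would contain a nonzero central element, and adjoining a lift of it to $\mathfrak b$ would give a larger abelian ideal.

Take $Y$ from (1) with $H=N$. We define a nonzero polynomial map $M:\mathbb R^p\to\mathfrak b$ in one of two ways.

- *Case 1.* If $Y(x)\in\mathfrak b$ for all $x$, put $M=Y$.
- *Case 2.* Otherwise, choose a unit vector $W\in\mathfrak b$ such that $M(x)=[Y(x),W]$ is not identically zero.

Fix $x_0$ with $v=M(x_0)\ne0$.

**The approximation.** We take $\tilde\psi=\int_{\mathfrak b}\rho(y)\,(e^yF)\,dy$. Here $F$ is continuous and compactly supported on $\mathbb R^p$. The function $\rho$ is a real Schwartz function on $\mathfrak b$, whose Fourier transform is supported in a compact symmetric set $\Omega$ disjoint from $\{\xi:\xi(v)=0\}$.

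To see that such functions approximate $\psi_v$, first replace $\psi_v$ by $(e^{tv}F-F)/t$, with $t$ small and then $F$ close to $f$. Next put

$$\rho=t^{-1}(\delta_{tv}-\delta_0)*(\delta_0-\rho_1)*\rho_0.$$

Here $\rho_0$ is an approximate identity on $\mathfrak b$ whose Fourier transform is smooth and compactly supported. The kernel $\rho_1$ is a Schwartz kernel on the line $\mathbb Rv$ whose Fourier multiplier equals $1$ near $0$. Dilating $\rho_1$ makes the total variation of $(\delta_{tv}-\delta_0)*\rho_1$ as small as we wish.

Fix a ball $J$ containing $x_0$ and the support of $F$. All bounds below are uniform over $x\in J$ and over $q$.

**The spectrum at a point.** Let $\phi_x(w)=q(\gamma e^wx)$ for $w\in\mathfrak b$. Let $\chi$ be a fixed smooth bump, rescaled to have support in the ball of radius $R$ and $\|\chi\|_2=1$. Then $\|\chi(\cdot+y)-\chi\|_2=O(\|y\|/R)$. Using the unitary Fourier transform, define

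$$d\sigma_x(\xi)=\mathbb E\big|\widehat{\chi\phi_x}(\xi)\big|^2d\xi,\qquad C_x(y)=\mathbb E[q(\gamma x)\,q(\gamma e^yx)].$$

The measure $\sigma_x$ has mass at most $1$. Plancherel's theorem and Lemma 6.1 give, for all $y\in\mathfrak b$,

$$\int e^{i\xi(y)}d\sigma_x=\int\chi(w)\chi(w+y)\,\mathbb E[\phi_x(w)\phi_x(w+y)]\,dw=C_x(y)+O\Big(\frac{1+\|y\|}R\Big). \tag{6}$$

**Claim.** Let $L=R^{1/(p+1)}$ and $\Phi_x(\xi)=\xi(M(x))^2e^{-\|\xi\|^2}$. Then $\int\Phi_x\,d\sigma_x=O(1/L)$.

*Proof.* Write $Y=Y(x)$ and let $0\le s\le L$. The map $h=e^{sY}$ fixes $x$.

In Case 1, $C_x(sY)=C_x(0)$. So (6) gives $\int(1-\cos s\xi(Y))\,d\sigma_x=O(1/L)$. Averaging over $s\in[0,L]$ shows that $\{|\xi(Y)|\ge2/L\}$ has $\sigma_x$-mass $O(1/L)$. The function $\Phi_x$ is bounded on this set, and is at most $4/L^2$ off it.

In Case 2, Lemma 6.1 gives

$$C_x(hyh^{-1})=\mathbb E[q(\gamma hx)\,q(\gamma he^yx)]=C_x(y)+O(1/R).$$

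Define $\xi_s(y)=\xi(hyh^{-1})$. Conjugation by $h$ on $\mathfrak b$ is a polynomial in $s$ of degree at most $p$, with norm $O(L^p)$. By (6),

$$\int e^{i\xi_s(y)}d\sigma_x=\int e^{i\xi(y)}d\sigma_x+O\Big(\frac{1+\|y\|}L\Big).$$

Integrating against the Fourier transform of $\Phi_x$, and averaging over $s$, gives

$$\int\Phi_x\,d\sigma_x=\frac1L\int\!\!\int_0^L\Phi_x(\xi_s)\,ds\,d\sigma_x(\xi)+O(1/L).$$

For fixed $\xi$, the polynomial $P(s)=\xi_s(W)$ satisfies $P'(s)=\xi_s(M(x))$ and $|P(s)|\le\|\xi_s\|$. Therefore

$$\Phi_x(\xi_s)=O\big(|P'(s)|e^{-P(s)^2/2}\big).$$

Since $P$ has at most $p$ monotone pieces, the inner integral is $O(1)$, uniformly in $\xi$. □

**Averaging over points.** Let $u(w)=\int F(x)\phi_x(w)\,dx$ and $(\rho\star u)(w)=\int\rho(y)u(w+y)\,dy$. The quantity to be bounded is $(\rho\star u)(0)$.

The function $u$ is bounded, so $\|\chi\cdot(\rho\star u)-\rho\star(\chi u)\|_2=O(1/R)$. By Lemma 6.1 and Plancherel's theorem,

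$$\mathbb E|(\rho\star u)(0)|^2\le\mathbb E\|\chi\cdot(\rho\star u)\|_2^2+O(1/R)=O\Big(\mathbb E\int_\Omega|\widehat{\chi u}|^2+\frac1R\Big).$$

For $\xi\in\Omega$, the value $|\xi(M(x_0))|=|\xi(v)|$ is bounded below. Let $k\ge1$ bound the degree of $M$. By (5), the set $\{x\in J:|\xi(M(x))|\le\eta\}$ has volume $O(\eta^{1/k})$. Off this set, $\Phi_x(\xi)$ is at least a constant times $\eta^2$. Applying Cauchy–Schwarz to each part of $\widehat{\chi u}=\int F(x)\widehat{\chi\phi_x}\,dx$, we obtain

$$\mathbb E\int_\Omega|\widehat{\chi u}|^2=O\Big(\int_J\int\big(\eta^{1/k}+\eta^{-2}\Phi_x\big)\,d\sigma_x\,dx\Big)=O\Big(\eta^{1/k}+\frac1{\eta^2L}\Big).$$

Take $\eta=L^{-1/3}$. Since $L$ is a fixed power of $U$, the lemma follows. □

### 6.4 From Messages To Protocols

When $\ell=1$, let $v$ be any nonzero element of $\mathfrak t$. Otherwise take $v$ from Lemma 6.2 or Lemma 6.3, according to the type. Write $\psi=\psi_v$ and $S=S_v$. The group $\{e^{tv}\}$ is unbounded, while the symmetry group of $f$ is compact. Hence $\psi\ne0$.

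For a deterministic protocol, let $Q_g$ be the law of the transcript $\pi$ under the parameter $g$. Let $I(g)$ be the Fisher information of $t\mapsto Q_{ge^{tv}}$ at $t=0$.

**Lemma 6.4.** We always have $I(g)=O(m)$. If $U\to\infty$ and $B=o(m\,\ell(U))$, then $\mathbb E\,I(\gamma)=o(m)$, uniformly over deterministic protocols of the given kind with cost at most $B$.

*Proof.* For a record $a$, let $E_{i,a}$ be the set of inputs on which machine $i$ would give the replies in $a$. The inputs that produce a given transcript $\pi$ form the product set $\prod_iE_{i,\pi_i}$, where $\pi_i$ is the record of machine $i$. So the inputs are conditionally independent given $\pi$.

The score of the transcript is $\sum_i\zeta_i$, where $\zeta_i=\mathbb E[S(Z_i)\mid\pi]$ depends only on $\pi_i$. For $i\ne j$, conditional independence gives $\mathbb E[\zeta_i\zeta_j]=\mathbb E[S(Z_i)S(Z_j)]=0$. Thus, with norms taken in $L^2(f)$,

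$$I(g)=\sum_i\mathbb E\zeta_i^2\le m\|S\|_2^2.$$

For every $r>0$,

$$\mathbb E\zeta_i^2=\mathbb E[\zeta_iS(Z_i)]\le r\,\mathbb E|\zeta_i|+\|S\|_2\,\|S\mathbf 1_{|S|>r}\|_2.$$

It therefore suffices to show that $\frac1m\sum_i\mathbb E|\zeta_i|\to0$ when $g=\gamma$.

If $\ell=1$, note that $\zeta_i=0$ unless machine $i$ replies. By Cauchy–Schwarz, the average is at most $\|S\|_2\sqrt{B/m}\to0$. This argument also covers broadcasts.

Otherwise, choose integers $b\ge1$ with $B/m=o(b)$ and $b=o(\ell(U))$. At most $B/b$ records are longer than $b$. By Cauchy–Schwarz, they contribute at most $\|S\|_2\sqrt{B/(mb)}\to0$ to the average.

For the short records, fix $i$ and $g$. The product structure gives

$$\Pr[\pi_i=a\mid X_i=x]=w_a(g)\mathbf 1_{E_{i,a}}(x),\qquad\sum_aw_a(g)\mathbf 1_{E_{i,a}}\equiv1,$$

with weights $0\le w_a(g)\le1$. The contribution of short records to $\mathbb E|\zeta_i|$ is

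$$\mathbb E_\gamma\sum_{|a|\le b}w_a(\gamma)\Big|\int\mathbf 1_{E_{i,a}}(\gamma z)\,\psi(z)\,dz\Big|. \tag{7}$$

We show that (7) tends to $0$, uniformly in $i$ and in the protocol.

*Type III.* Replacing $\psi$ by the function $\tilde\psi$ of Lemma 6.3 changes (7) by at most $\epsilon$, because the weighted indicators sum to at most $1$. There are fewer than $4^{b+1}$ short records. So (7) is at most $\epsilon+O_\epsilon(4^bU^{-c})$. This tends to $\epsilon$ since $b=o(\log U)$, and $\epsilon$ is arbitrary.

*Type II.* Let $\kappa(x)$ list the replies of machine $i$, on input $x$, to all records of length less than $b$. This takes at most $4^b$ bits, which is $o(\log U)$ when $b=o(\log\log U)$. For a one-shot protocol, let $\kappa(x)$ instead be the first $b=o(\log U)$ bits that the machine would send.

In both cases, each $E_{i,a}$ with $|a|\le b$ is a union of level sets of $\kappa$. Since the weighted indicators sum to at most $1$, the triangle inequality bounds (7) by $\|\psi\|_\kappa$. Lemma 6.2 applies to every sequence of such encoders, so this tends to $0$ uniformly. □

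**Theorem 6.1.** *Part 2 of Theorem 3.1 holds.*

*Proof.* If not, there are a constant $C$ and a sequence of protocols with $U,m\to\infty$, cost $o(m\,\ell(U))$ and risk at most $C/m$.

Let $t=C_1/\sqrt m$. Since $\psi\ne0$, we can choose the constant $C_1$ so that eventually

$$\Delta(\gamma,\gamma e^{tv})=\Delta(e,e^{tv})\ge10\sqrt{C/m}.$$

Both parameters lie in $G_U$. By Markov's inequality, the estimate decides between them with error probability at most $1/25$, for every value of $\gamma$.

Now condition on all random coins. Lemmas 6.4 and 6.1 give $\mathbb E\,I(\gamma e^{sv})=o(m)$, uniformly over $0\le s\le t$ and over the coins. Integrating the derivative of $\sqrt{Q_{\gamma e^{sv}}(\pi)}$ and using Cauchy–Schwarz,

$$\mathbb E_\gamma\sum_\pi\Big(\sqrt{Q_{\gamma e^{tv}}(\pi)}-\sqrt{Q_\gamma(\pi)}\Big)^2\le\frac t4\int_0^t\mathbb E\,I(\gamma e^{sv})\,ds=o(t^2m)=o(1).$$

Average over the coins. For some value of $\gamma$, the two joint laws of coins and transcript then have Hellinger distance $o(1)$. No test can decide between them with error probability $1/25$, which is a contradiction. □

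Theorems 5.1 and 6.1 together prove Theorem 3.1.

## 7 Cauchy, Regression And Covariance Analysis

We now compute the types of some standard models, with $n$ samples per machine.

**Location.** Translations of $\mathbb R^d$ are free. Every location family with finite Fisher information therefore has Type I, in every dimension and without any product structure.

**Location and scale.** The maps are $x\mapsto\sigma x+\mu$ with $\sigma>0$. An element $(a,b)$ of $\mathfrak t$ sends the local data to $(ax_j+b)_{j\le n}$, and $\mathfrak n=\{a=0\}$. So $N$ is always free, and $T$ is free exactly when $n\ge2$. The Cauchy scores for $\mu$ and $\sigma$ are bounded, so the example of [10] is covered.

**Corollary 7.1.** *Consider Cauchy data with unknown location and scale, and $U=m^{\Theta(1)}$. With one sample per machine, the centralized rate costs $\Theta(m\log m)$ bits in one shot and $\Theta(m\log\log m)$ bits with interaction. With two samples per machine, one bit from each machine suffices.*

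**Linear regression.** The maps are $(x,y)\mapsto(x,\sigma y+\beta^\top x)$ with $x\in\mathbb R^d$ and $\sigma>0$. For example, the covariates may have any known density with finite second moments, and the errors may be independent Gaussian or Cauchy variables. An element $(a,b)$ of $\mathfrak t$ annihilates the local data exactly when $ay_j+b^\top x_j=0$ for all $j\le n$. So $N$ is free exactly when $n\ge d$, and $T$ is free exactly when $n\ge d+1$.

In these last two models the hard direction lies in $\mathfrak n$. The two parameters in Theorem 6.1 therefore differ only in $\mu$ or in $\beta$, and the lower bounds persist when $\sigma$ is a nuisance parameter.

**Covariance.** Let $G=GL_d$, and let $T$ be the upper triangular matrices with positive diagonal. Each row of $Y$ must satisfy $n$ generic linear equations. The longest row has $d$ unknowns in $\mathfrak t$ and $d-1$ unknowns in $\mathfrak n$. An unknown mean adds one unknown to every row.

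| Model | Type I | Type II | Type III |
|---|---|---|---|
| Location in $\mathbb R^d$ | $n\ge1$ | never | never |
| Location and scale in $\mathbb R$ | $n\ge2$ | $n=1$ | never |
| Regression, known scale | $n\ge d$ | never | $n<d$ |
| Regression, unknown scale | $n>d$ | $n=d$ | $n<d$ |
| Covariance | $n\ge d$ | $n=d-1$ | $n<d-1$ |
| Mean and covariance | $n>d$ | $n=d$ | $n<d$ |

## Appendices

## A Proof Of Proposition 3.1

Suppose that $T$ is free, and let $\tau$ be the equivariant map of Section 4. Write $\theta=hk$ with $h\in T$ and $k\in K_0$. Then $\theta^{-1}\tau(\theta Z)=k^{-1}\tau(kZ)$. The densities $kf$ form a compact subset of $L^1$, so these random variables are uniformly tight.

Conversely, suppose that $T$ is not free, but that $\Pr_\theta[\tau(X_1)\in\theta D]\ge\delta>0$ for all $\theta$. Take $Y$ from (1), and put $h_s=e^{sY(Z)}$, so that $\gamma h_sZ=\gamma Z$.

For fixed $s$, Lemma 6.1 and dominated convergence show that the laws of $(\gamma h_s,Z)$ and $(\gamma,Z)$ differ by $o(1)$ as $U\to\infty$. So the event

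$$E_s=\{\tau(\gamma Z)\in\gamma h_sD\}$$

has probability at least $\delta-o(1)$.

The event $E_s\cap E_{s'}$ forces $h_{s'-s}\in DD^{-1}$. The probability of the latter does not depend on $U$. It tends to $0$ as $|s-s'|\to\infty$, because $Y(Z)$ is almost surely a nonzero real triangular matrix. Choose $\lceil3/\delta\rceil$ sufficiently separated values of $s$. For large $U$, Bonferroni's inequality gives the union of their events probability greater than $1$, a contradiction. □
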